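# Why Pay $k$ Times When You Can Pay Once? A Short Proof of Consistency for Top-$k$ Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Unified Consistency Theorem* of Montreuil et al. (2026) bounds the excess cost of deferring to $k$ entities in terms of the excess risk of a softmax surrogate. It assumes a consistency bound for top-$k$ classification and imports its explicit rates from that literature. We give a short, self-contained proof of the theorem in both the *one-stage* and *two-stage* regimes, and we derive the rates directly. The main step pairs each missed entity with a wrongly selected one and makes an explicit *exchange* of softmax mass within every pair. No Bayes rule, optimal surrogate risk, or optimal perturbation is computed. Since all pairs are treated at once, the factor $k$ disappears from the logistic and exponential bounds. For the mean absolute error, we prove the listed rate when one entity or all entities are selected. For every other $k$, we show that the theorem's assumption fails at that rate.

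## 1 Introduction

In Learning-to-Defer (L2D), a system decides whether to answer a query itself or to pay for an expert's answer (Madras et al., 2018; Mozannar & Sontag, 2020). Montreuil et al. (2026) extend this decision to committees: a policy scores the available entities and consults the $k$ with the highest scores. Their main result, Theorem 4.7, converts a guarantee on a surrogate loss into a guarantee on the cost of the committee.

The existing proof has two layers. The first identifies the Bayes-optimal committee and reduces deferral to top-$k$ classification, once for each regime. The second supplies the rates through a theorem of Mao et al. (2024b) and Cortes et al. (2024). That theorem is proved loss by loss, by optimizing over a family of perturbed hypotheses for each rank and adding the $k$ resulting inequalities.

Our starting point is that a lower bound on surrogate regret needs only *one better hypothesis*, and that a suitable one can be written down. The whole proof then consists of an inequality about two numbers, a sum over pairs, and one application of Jensen's inequality.

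This note contributes the following. (**i**) We prove the **Unified Consistency Theorem** for every surrogate and rate that it allows, with one argument for both regimes. (**ii**) We obtain the **logistic and exponential rates without the factor $k$** from an elementary exchange lemma, which replaces the imported theorem. (**iii**) We determine **exactly when the mean absolute error (MAE) rate is valid**.

## 2 Related Work

**Learning-to-Defer.** Consistent surrogates for single-entity deferral were developed in the one-stage regime by Mozannar & Sontag (2020) and in the two-stage regime by Mao et al. (2023b; 2024a). Montreuil et al. (2026) analyze the surrogate of Mao et al. (2024a) for general $k$. We keep their idea of normalizing complementary costs into a label distribution. We also reweight inputs by their total cost, a standard device in cost-sensitive learning (Zadrozny et al., 2003; see also Scott, 2011). The passage from conditional to expected regret by Jensen's inequality follows Bartlett et al. (2006).

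**Top-$k$ Classification and Consistency.** The logistic loss is known to be top-$k$ calibrated (Lapin et al., 2016; Yang & Koyejo, 2020). The closest quantitative results are those of Mao et al. (2024b) and Cortes et al. (2024), which extend the top-1 bounds of Mao et al. (2023a). The rate functions below, and the idea of moving mass between two labels, come from these works. For the logistic loss, our exchange is the proportional bet of Kelly (1956). The usual plug-in argument with Pinsker's inequality already gives a $k$-free square-root bound for that loss, and we claim no novelty for that fact. On the negative side, Zhu et al. (2023) observed that MAE cannot be consistent for all $k$.

**Gap.** The deferral theorem has so far relied on a separate classification analysis for its rates. This dependence lengthens the proof, costs a factor $k$, and carries over an incorrect MAE rate. Pinsker's inequality is only a partial substitute, since it gives neither the exact logistic rate at $k=1$ nor the exponential rate. We give a direct argument that covers both.

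## 3 Preliminaries

Let $(X,Z)$ be a random input–output pair, let $\mathcal A=\{1,\dots,N\}$ be the set of entities, and fix $1\le k\le N$. Entity $j$ predicts $\hat a_j(x)$ at cost
$$\mu_j(x,z)=\alpha_j\psi(\hat a_j(x),z)+\beta_j,\qquad \alpha_j,\beta_j,\psi\ge0 .$$
We write
$$\overline\mu_j(x)=\mathbb E[\mu_j(X,Z)\mid X=x],\qquad S=(N-1)\sum_{j}\mathbb E[\overline\mu_j(X)] .$$
A policy $\pi\in\mathcal H_\pi$ assigns scores $\pi(x,j)\in\mathbb R$ and selects the set $\Pi_k(x)$ of the $k$ highest-scoring entities. Ties are broken by a fixed rule. The set selected by another policy $\pi'$ is $\Pi'_k(x)$. For a vector $w$ and a set $B\subseteq\mathcal A$, put $w(B)=\sum_{j\in B}w_j$.

**One-Stage L2D.** The entities are the class labels and the experts, $\psi$ is the 0–1 loss, and the policy is written $h\in\mathcal H_h$.

**Two-Stage L2D.** Entity $1$ is a base predictor $g\in\mathcal H_g$, the other entities are experts, and the policy is written $r\in\mathcal H_r$. Only the first cost depends on $g$, and we write $\overline\mu_1^{\,g}$ when this matters. The constant $S$ and the surrogate are evaluated at the given $g$.

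**Definition 3.1** (Top-$k$ Deferral Loss and Surrogate)**.** Let $q$ be the softmax of $\pi(x,\cdot)$. For $u\ge0$, set $\Phi^u_{01}(\pi,x,j)=\phi_u(q_j)$, where $\phi_1(t)=-\log t$ and $\phi_u(t)=(t^{u-1}-1)/(1-u)$ for $u\ne1$. The true loss and its surrogate are
$$\ell=\sum_{j\in\Pi_k(x)}\mu_j(x,z),\qquad \Phi=\sum_{j}\Big(\sum_{i\ne j}\mu_i(x,z)\Big)\Phi^u_{01}(\pi,x,j).$$

These are $\ell_{\mathrm{def},k}$ and $\Phi^u_{\mathrm{def},k}$ in Montreuil et al. (2026). Their theorem names three members of the family:

| $u$ | Loss | $\phi_u(t)$ | $\Gamma_u(v)$ |
|---|---|---|---|
| $0$ | exponential | $1/t-1$ | $1-\sqrt{1-v^2}$ |
| $1$ | logistic | $-\log t$ | $\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)$ |
| $2$ | MAE | $1-t$ | $v/N$ |

Each $\Gamma_u$ is continuous, convex and strictly increasing on $[0,1]$, with $\Gamma_u(0)=0$. We set $\Gamma_u^{-1}(t)=1$ for $t>\Gamma_u(1)$. This is the smallest non-decreasing extension of the inverse, and it is concave.

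**Consistency.** For a loss $L$, let $\mathcal C_L(\pi,x)$ be its conditional risk given $X=x$. Let $\mathcal E_L(\pi)$ be its risk, and let $\mathcal E_L^*(\mathcal H_\pi)$ be the infimum of the risk over the class. The minimizability gap is $\mathcal U_L(\mathcal H_\pi)=\mathcal E^*_L(\mathcal H_\pi)-\mathbb E[\inf_{\pi'}\mathcal C_L(\pi',X)]$. Consistency bounds (Awasthi et al., 2022) compare the quantities
$$\mathcal R_L(\pi):=\mathcal E_L(\pi)-\mathcal E^*_L(\mathcal H_\pi)+\mathcal U_L(\mathcal H_\pi)=\mathbb E\Big[\mathcal C_L(\pi,X)-\inf_{\pi'\in\mathcal H_\pi}\mathcal C_L(\pi',X)\Big].\tag{1}$$
In the two-stage regime, $\mathcal R_\ell(r,g)$ is defined in the same way, with infima over $\mathcal H_r\times\mathcal H_g$. So that the terms of the bounds are defined, we take $0<S<\infty$ and assume that the expectations above exist and are finite.

## 4 Proving Consistency by Exchanging Mass

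### 4.1 Regrets at a Single Input

**Notations.** Fix a policy $\pi$ and an input $x$. For $w\in\mathbb R_+^N$, define
$$D_x(w)=\max_{\pi'\in\mathcal H_\pi}\big[w(\Pi'_k(x))-w(\Pi_k(x))\big],$$
$$G_x(w)=\sup_{\pi'\in\mathcal H_\pi}\sum_jw_j\big[\Phi^u_{01}(\pi,x,j)-\Phi^u_{01}(\pi',x,j)\big].$$
Both are non-negative and positively homogeneous in $w$. For a probability vector $p$, they are the conditional regrets of the top-$k$ classification error and of $\Phi^u_{01}$ when the label has law $p$.

**Definition 4.1** (Top-$k$ Classification Rate)**.** A non-decreasing concave function $F:\mathbb R_+\to\mathbb R_+$ is a *rate* for $\Phi^u_{01}$ if
$$D_x(p)\le F\big(G_x(p)\big)$$
for all $\pi\in\mathcal H_\pi$, all $x$, and all probability vectors $p$.

The consistency assumption of Montreuil et al. (2026), as spelled out in their appendix, says exactly that $k\Gamma_u^{-1}$ is a rate. A classification bound on risks that holds for all distributions also gives this condition, by taking $X$ constant.

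### 4.2 An Exchange Between Two Entities

Suppose a missed entity has softmax mass $s$ and a selected entity has mass $t\ge s$. We can lower the loss of the first at a fixed price to the second, without using any additional mass.

**Lemma 4.2** (Exchange)**.** *Let $u\in\{0,1\}$ and $0<v<1$. There are constants $0<a\le b$ with*
$$\tfrac{1+v}2\,a-\tfrac{1-v}2\,b=\Gamma_u(v)\tag{2}$$
*such that, whenever $0<s\le t$ and $s+t\le1$, some $s',t'>0$ satisfy*
$$\phi_u(s')=\phi_u(s)-a,\qquad \phi_u(t')=\phi_u(t)+b,\qquad s'+t'\le s+t .$$

Appendix A.1 gives the formulas. Because $a$ and $b$ do not depend on $(s,t)$, the same exchange can be made in any number of disjoint pairs, and the gains add up.

### 4.3 Theoretical Guarantees

The explicit rates concern classes that are *symmetric* and *complete* (Awasthi et al., 2022). Symmetry means that the $N$ score functions are chosen independently from a common family. For completeness, we only ask that the values of this family at each $x$ be dense in $\mathbb R$, as in Montreuil et al. (2026). We use a single consequence of these conditions:
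$$\{\pi(x,\cdot):\pi\in\mathcal H_\pi\}\ \text{ is dense in }\mathbb R^N\text{ for every }x.\tag{3}$$
Their further condition of *regularity*, which excludes ties, is not needed.

#### 4.3.1 Rates for the Top-$k$ Selection Set

**Lemma 4.3** (Rates Without the Factor $k$)**.** *Assume (3). If $u\in\{0,1\}$, then $\Gamma_u^{-1}$ is a rate for every $k$. If $u=2$, then $\Gamma_2^{-1}$ is a rate for $k\in\{1,N\}$.*

The proof, in Appendix A.2, applies Lemma 4.2 to all pairs at once.

#### 4.3.2 Consistency of the Deferral Surrogates

**Theorem 4.4** (Unified Consistency)**.** *Let $\mathcal H_\pi$ be any class, and let $F$ be a rate for $\Phi^u_{01}$.*

***One-stage.*** *For every $h\in\mathcal H_h$,*
$$\mathcal R_\ell(h)\le S\,F\!\left(\frac{\mathcal R_\Phi(h)}S\right).$$

***Two-stage.*** *For every $(r,g)\in\mathcal H_r\times\mathcal H_g$,*
$$\mathcal R_\ell(r,g)\le\mathbb E\Big[\overline\mu_1^{\,g}(X)-\inf_{g'\in\mathcal H_g}\overline\mu_1^{\,g'}(X)\Big]+S\,F\!\left(\frac{\mathcal R_\Phi(r)}S\right).$$

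*In particular, under (3), both bounds hold with $F=\Gamma_u^{-1}$ for the logistic and exponential losses at every $k$, and for MAE at $k\in\{1,N\}$.*

The proof is in Appendix A.3. Taking $F=k\Gamma_u^{-1}$, for any $u$ and any function $\Gamma_u^{-1}$ satisfying their assumption, gives Theorem 4.7 of Montreuil et al. (2026) in full. The last sentence of Theorem 4.4 verifies that assumption and improves their prefactor from $kS$ to $S$.

The remaining MAE cases are covered by the conditional statement. However, its assumption cannot hold there at the listed rate.

**Proposition 4.5** (Failure of the MAE Rate)**.** *Assume (3), and let $u=2$ and $2\le k\le N-1$. In either regime there are costs, a distribution, and a sequence of policies along which $\mathcal R_\Phi\to0$ and $\mathcal R_\ell\ge1/N$. In the two-stage case, the base-predictor term is zero. Consequently, no function $F$ with $\lim_{t\downarrow0}F(t)=0$ is a rate.*

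Appendix A.4 gives the example, which is a deferral version of the obstruction noted by Zhu et al. (2023). MAE pushes all mass onto the best entity and leaves the order of the others undetermined. Thus the MAE entry in the source theorem is false for $1<k<N$ if it is read as an unconditional guarantee. The same applies to the top-$k$ MAE bound in Mao et al. (2024b) and Cortes et al. (2024).

## 5 Conclusion

The Unified Consistency Theorem follows from one reweighting of the inputs, and its logistic and exponential rates follow from one explicit exchange of softmax mass. Making the exchange in all pairs at once removes both the optimization steps and the factor $k$ of the earlier analysis. For these two losses, a single trained policy therefore satisfies the same bound at every committee size.

## A Appendix

### A.1 Proof of Lemma 4.2

**Logistic.** Take
$$a=\log(1+v),\qquad b=-\log(1-v),\qquad s'=(1+v)s,\qquad t'=(1-v)t .$$
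Identity (2) and the two loss identities are immediate. Moreover, $b-a=-\log(1-v^2)>0$ and $s'+t'=s+t-v(t-s)\le s+t$.

**Exponential.** With $\rho=\sqrt{(1-v)/(1+v)}\in(0,1)$, take
$$a=1-\rho,\qquad b=\frac a\rho,\qquad \frac1{s'}=\frac1s-a,\qquad\frac1{t'}=\frac1t+b .$$
Then $0<a\le b$, and $s'>0$ because $a<1<1/s$. The loss identities hold by construction. Identity (2) follows from $(1+v)\rho=(1-v)/\rho=\sqrt{1-v^2}$. Finally, $1/a=1/b+1$, so $s\le t$ and $1-s\ge t$ give
$$s'-s=\frac{s^2}{1/b+1-s}\le\frac{t^2}{1/b+t}=t-t' .\qquad\square$$

### A.2 Proof of Lemma 4.3

Fix $\pi$, $x$ and $p$, and let $q$ be the softmax of $\pi(x,\cdot)$. Write $D=D_x(p)\in[0,1]$ and $G=G_x(p)$. We must show that $\Gamma_u(D)\le G$. This is clear if $D=0$, which includes the case $k=N$, so assume $D>0$.

Every positive vector $q'$ with $\sum_jq'_j\le1$ satisfies
$$G\ge\sum_jp_j\big[\phi_u(q_j)-\phi_u(q'_j)\big].\tag{4}$$
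Indeed, by (3) and continuity, the supremum defining $G$ may be taken over all score vectors. The scores $\log q'_j$ have a softmax that is at least $q'$ in every coordinate, and $\phi_u$ is decreasing.

**Logistic and exponential.** Let $B$ be a $k$-set with $D=p(B)-p(\Pi_k(x))$. Put $I=B\setminus\Pi_k(x)$ and $O=\Pi_k(x)\setminus B$. These sets are disjoint and have the same size. Since $p(I)-p(O)=D$ and $p(I)+p(O)\le1$, we have $p(O)\le(1-D)/2$.

Match $I$ with $O$ arbitrarily. Each matched pair $(i,j)\in I\times O$ has $q_i+q_j\le1$. It also has $q_i\le q_j$, because $j$ is selected and $i$ is not. Fix $0<v<D$, apply Lemma 4.2 to every pair $(q_i,q_j)$, and leave the other coordinates unchanged. The resulting vector $q'$ is positive and has total mass at most one. By (4) and (2),
$$G\ \ge\ a\,p(I)-b\,p(O)\ =\ aD-(b-a)\,p(O)\ \ge\ av-(b-a)\frac{1-v}2\ =\ \Gamma_u(v).$$
Now let $v\uparrow D$.

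**MAE with $k=1$.** The selected entity $m$ has $q_m\ge1/N$. In (4), let $q'$ tend to a point mass on a largest coordinate of $p$, whose value we denote by $p_{\max}$. This gives
$$G\ge\sum_jq_j(p_{\max}-p_j)\ge q_m(p_{\max}-p_m)\ge D/N.\qquad\square$$

### A.3 Proof of Theorem 4.4

**One-stage.** Put $w_j(x)=\sum_{i\ne j}\overline\mu_i(x)$ and $W(x)=\sum_jw_j(x)$, so that $\mathbb E[W(X)]=S$. The conditional cost of a $k$-set $B$ is $k\sum_i\overline\mu_i-w(B)$, and the first term does not depend on $B$. The conditional surrogate risk is $\sum_jw_j\Phi^u_{01}(\pi,x,j)$. Hence (1) reads
$$\mathcal R_\ell(\pi)=\mathbb E[D_X(w(X))],\qquad\mathcal R_\Phi(\pi)=\mathbb E[G_X(w(X))].$$
Both integrands vanish where $W=0$. Let $Q$ be the probability measure with density $W/S$ with respect to the law of $X$. Then $p=w/W$ is a probability vector $Q$-almost surely. Homogeneity, Definition 4.1 and Jensen's inequality give
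$$\frac{\mathcal R_\ell(\pi)}S=\mathbb E_Q[D_X(p)]\le\mathbb E_Q\big[F(G_X(p))\big]\le F\big(\mathbb E_Q[G_X(p)]\big)=F\!\left(\frac{\mathcal R_\Phi(\pi)}S\right).\tag{5}$$

**Two-stage.** The derivation of (5) used only that the costs are fixed and non-negative, so it applies to $r$ with $g$ held fixed. Let $\delta(x)=\overline\mu_1^{\,g}(x)-\inf_{g'}\overline\mu_1^{\,g'}(x)\ge0$. Changing $g$ affects only entity $1$, so it lowers the conditional cost of any set by at most $\delta(x)$. Therefore
$$\inf_{r',g'}\mathcal C_\ell(r',g',x)\ge\inf_{r'}\mathcal C_\ell(r',g,x)-\delta(x).$$
Subtract both sides from $\mathcal C_\ell(r,g,x)$, take expectations, and apply (5). This gives the two-stage bound.

The last sentence of the theorem follows from Lemma 4.3. $\square$

### A.4 Proof of Proposition 4.5

Let $X=x$ be constant, and take $\alpha_j=0$ and $\beta_j=j/N$. The costs do not depend on $g$, so the base-predictor term is zero.

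For $0<\varepsilon<1/2$, consider the score vectors for which $q_1>1-\varepsilon$ and entity $2$ has the strictly lowest score. They form a non-empty open set, so by (3) some policy $\pi$ has such scores at $x$.

Since $k<N$, this policy does not select entity $2$. Since $k\ge2$, entity $2$ belongs to the unique cheapest $k$-set $\{1,\dots,k\}$, which some policy selects by (3). All costs are multiples of $1/N$, so $\mathcal R_\ell\ge1/N$.

On the other hand, the weights of Appendix A.3 satisfy $w_1-w_j=(j-1)/N\ge0$. Thus
$$\mathcal R_\Phi(\pi)\le w_1-\sum_jw_jq_j=\sum_j\frac{j-1}N\,q_j\le1-q_1<\varepsilon .$$
Letting $\varepsilon\to0$ gives the required sequence. A rate with $\lim_{t\downarrow0}F(t)=0$ would now contradict Theorem 4.4. $\square$
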